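# Boosting Can Be Inconsistent Without Noise: The Minimum Margin versus the Margin Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2011) proved that minimizing their Equilibrium margin (Emargin) bound is consistent, and remarked that the minimum margin has no such guarantee on non-separable problems. We show that it has none on separable problems either. We consider axis-parallel decision trees of fixed size on $\mathbb R^d$, and fixed *noise-free* distributions: the labels are deterministic, and voting classifiers attain arbitrarily small error.

If the trees have maximal depth $k$ with $2\le k<d$, there is a noise-free distribution on which every classifier with nearly maximal minimum margin has error close to $1/2$ or higher. This includes AdaBoost with an optimal base learner and LP-AdaBoost, after polynomially many rounds. For exact margin maximizers the same conclusion holds for every tree size once $d\ge5$, even when the trees have dense linear span. For $d\ge2k+3$ there is a noise-free distribution on which the error of AdaBoost stays above a constant at every round, so that no stopping rule is consistent. Emargin bound minimization has vanishing error on all of these distributions.

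## 1. Introduction

The margin theory of Schapire et al. (1998) attributes the success of AdaBoost to the distribution of its margins on the training set. Breiman (1999) gave a sharper bound that involves only the smallest margin. Yet LP-AdaBoost, which maximizes the smallest margin, tends to predict worse than AdaBoost (Grove and Schuurmans, 1998). Wang et al. (2011) answered with the Emargin bound, which improves on Breiman's and depends on the whole margin distribution. Bounds of this type have since been made tight (Larsen and Schalburg, 2025).

A comparison of upper bounds does not decide whether maximizing the minimum margin is a sound way to learn. The weakest reasonable test is consistency. Emargin bound minimization passes this test on every distribution. The natural setting for testing the minimum margin is that of problems without noise, where every sample can be separated.

The standard failures of boosting involve noise. Boosting forever can overfit noisy labels (Jiang, 2002), and random classification noise defeats convex potential boosters (Long and Servedio, 2010). If instead the whole distribution is separable with a positive margin, AdaBoost is optimal up to a logarithmic factor (Høgsgaard, 2026). The lower bounds of Grønlund et al. (2020) use specially built base classes and distributions that depend on the sample size. Liang and Sur (2022) let the dimension grow with the sample. To our knowledge, the case of ordinary decision trees and a fixed noise-free distribution has remained open.

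In this paper we answer it negatively, in three ways.

- When the trees have depth at least two but less than the dimension, a nearly maximal minimum margin can *force* an error close to $1/2$. This covers long runs of AdaBoost and LP-AdaBoost.
- In dimension at least five, enlarging the trees does not rescue exact margin maximization. For trees larger than stumps, every maximizer ignores a feature that determines the label on all but an arbitrarily small part of our distribution.
- When the dimension is at least twice the depth plus three, early stopping does not rescue AdaBoost. With stumps its error can stay above any prescribed constant below $1/4$ at every round.

Thus the minimum margin and the Emargin differ in their limiting errors, and not only in the bounds available for them.

Section 2 gives the background. Section 3 states the results on the minimum margin, and Section 4 explains the constructions. Early stopping is treated in Section 5. The proofs are in Section 6, and Section 7 concludes.

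## 2. Background

A training set $\mathcal S$ consists of $n$ independent examples from a distribution $\mathcal D$ on $\mathbb R^d\times\{-1,+1\}$. A decision tree compares one coordinate with a threshold at each internal node and has a label $\pm1$ at each leaf. The base class $\mathcal H$ is one of the following:

- all trees with at most $L\ge2$ leaves, in which case we put $k=L-1$;
- all trees of depth at most $k\ge1$, in which case we put $L=2^k$.

In both cases $k$ is the maximal depth, and $k=1$ gives decision stumps. For $k\ge d$ the linear span of $\mathcal H$ is dense (Breiman, 2004).

For $F$ in the span, the *weight* $\|F\|$ is the infimum of $\sum|\alpha_t|$ over representations $F=\sum\alpha_th_t$. A *voting classifier* is an element of the convex hull $C(\mathcal H)$. We write
$$\operatorname{err}(f)=P_{\mathcal D}(yf(x)\le0),\qquad \theta_0(f)=\min_{(x,y)\in\mathcal S}yf(x),\qquad \theta_{\max}=\max_{f\in C(\mathcal H)}\theta_0(f).$$
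"With high probability" means with probability tending to one as $n\to\infty$. Constants may depend on $\mathcal H$ and $\mathcal D$, but not on $n$ or on the number of rounds.

**Theorem 1** (Schapire et al., 1998) *With high probability, for all $f\in C(\mathcal H)$ and $\theta\in(0,1]$,*
$$\operatorname{err}(f)\le P_{\mathcal S}(yf(x)\le\theta)+O\!\left(\frac{\log n}{\theta\sqrt n}\right).$$

The Emargin bound refines this inequality by using the relative entropy. We need only the following consequence.

**Theorem 2** (Wang et al., 2011, Theorem 10) *If $\hat f_n$ minimizes the Emargin bound over $C(\mathcal H)$, then $E\operatorname{err}(\hat f_n)\to\inf_{f\in C(\mathcal H)}\operatorname{err}(f)$.*

**Definition 3** *A distribution is* noise-free *if $y$ is a function of $x$ and $\inf_{f\in C(\mathcal H)}\operatorname{err}(f)=0$.*

On a noise-free distribution the Emargin minimizer has vanishing error. Also $\theta_{\max}>0$ almost surely, since a fixed $f$ separates the sample with probability $(1-\operatorname{err}(f))^n$. We do not require the infimum to be attained. In particular we do not require a positive margin on the whole distribution, which would make margin maximization consistent by Theorem 1.

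Throughout, AdaBoost uses an optimal base learner with arbitrary tie-breaking. In round $t$ it chooses $h_t$ with the largest edge $\gamma_t=\sum_iD_t(i)y_ih_t(x_i)$ and sets $\alpha_t=\operatorname{artanh}\gamma_t$. Put
$$F_T=\sum_{t\le T}\alpha_th_t,\qquad B_T=\sum_{t\le T}\alpha_t,\qquad f_T=F_T/B_T.$$
If one tree fits the sample, that tree is returned. LP-AdaBoost reweights $h_1,\dots,h_T$ to maximize $\theta_0$, so its minimum margin is at least that of $f_T$.

The next lemma is a standard form of the analysis of Schapire et al. (1998).

**Lemma 4** *If $\theta_{\max}>0$, then $\theta_0(f_T)\ge\theta_{\max}/2-(\log n)/B_T$. In particular, $\theta_0(f_T)\ge\theta_{\max}/4$ for $T\ge4\theta_{\max}^{-2}\log n$.*

## 3. Inconsistency of the Minimum Margin

Our first theorem applies to any algorithm that comes within a constant factor of the best minimum margin.

**Theorem 5** *Let $2\le k<d$ and $\varepsilon>0$. There is a noise-free distribution for which, with high probability, $\theta_{\max}\ge(\log n)^{0.4}/n$ and*
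$$\operatorname{err}(f)\ge\tfrac12-\varepsilon\quad\text{for every }f\in C(\mathcal H)\text{ with }\theta_0(f)\ge(\log n)^{0.3}/n.$$
*In particular, AdaBoost and LP-AdaBoost have error at least $1/2-\varepsilon$ for all $T\ge n^3$.*

The next theorem allows trees of any fixed size larger than stumps, including those with dense span.

**Theorem 6** *Let $k\ge2$, $d\ge5$ and $0<\varepsilon<1$. There is a noise-free distribution under which, with probability $1-\varepsilon$, the instance is uniform on $[0,1]^d$ and $y=\operatorname{sgn}(x_5-\frac12)$, and for which the following holds with high probability. Every $f\in C(\mathcal H)$ with $\theta_0(f)=\theta_{\max}$ is independent of $x_5$ on $[0,1]^d$, and hence has $\operatorname{err}(f)\ge(1-\varepsilon)/2$.*

With a few more coordinates than in Theorem 5, we can include stumps and allow the minimum margin to be far from optimal.

**Theorem 7** *Let $k\ge1$, $d\ge2k+3$ and $\varepsilon>0$. There is a noise-free distribution with*
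$$\inf_{f\in C(\mathcal H)}P_{\mathcal D}(yf(x)\le\theta)=O(\theta^{1/5})\qquad(\theta\to0),\tag{1}$$
*for which, with high probability, $\theta_{\max}\ge1/(3n)$ and every $f\in C(\mathcal H)$ with $\theta_0(f)\ge n^{-2}$ has error at least $1/2-\varepsilon$. This includes AdaBoost and LP-AdaBoost for all $T\ge n^3$.*

By (1), minimizing the bound of Theorem 1 learns this distribution at a polynomial rate. Theorems 6 and 7 together cover all tree sizes.

**Corollary 8** *For every $d\ge5$, every tree size and every $\varepsilon>0$, there is a noise-free distribution on which the Emargin minimizer has expected error tending to zero, while with high probability every maximizer of the minimum margin has error at least $1/2-\varepsilon$.*

## 4. Explanation of the Constructions

Each distribution mixes a *plain* component, labeled by a simple rule, with a *hard* component. The plain examples have irrelevant continuous features through which they can be memorized.

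In Theorems 5 and 7 the simple rule is exactly wrong on the hard component. The hard labels can also be read from other features, which makes the problem noise-free, but doing so requires a very large weight. It is cheaper to reverse the simple rule and memorize the plain examples. A large minimum margin requires the cheaper solution.

In Theorem 6 the hard examples lie on a line segment and determine $\theta_{\max}$ by themselves. An optimal vote must use every split of every tree to cut this segment. Each cut, however, can be made along any coordinate. That freedom is enough to memorize the plain examples at no cost, whereas one split on the relevant feature has a positive cost. Exact maximization is essential in this example: Section 6.3 also exhibits a classifier with minimum margin $(1-o(1))\theta_{\max}$ and error at most $\varepsilon$.

Theorems 5 and 6 use the fact that trees can memorize $n$ random labels in the plane with weight $O(n/\sqrt{\log n})$. This gain comes from combining boxes of many shapes, an idea of Roth (1954). Alon et al. (2021) connected discrepancy with margins, and da Cunha et al. (2026) used Roth's method to obtain this gain on a constructed point set. We need a version for random points in which the weight is spread evenly over the thresholds, and we prove it below.

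## 5. Early Stopping

If the span of $\mathcal H$ is dense, suitably stopped AdaBoost is consistent (Bartlett and Traskin, 2007). One might expect density to be unnecessary when voting classifiers already attain arbitrarily small error. The next theorem shows otherwise.

**Theorem 9** *Let $k\ge1$ and $d\ge2k+3$. There are a constant $c>0$ and a noise-free distribution satisfying (1) such that, with high probability, AdaBoost has*
$$\operatorname{err}(f_T)\ge c\qquad\text{for all }T\ge1.$$
*For stumps, $c$ can be any number smaller than $1/4$.*

The conclusion holds even if the stopping time is chosen with knowledge of $\mathcal D$.

The construction uses deterministic labels that look like noise to a convex loss. It combines the classical doubling construction for threshold weights with a phenomenon observed by Simons (1977): the mean of a sum of three non-integrable variables is not determined by their marginals.

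## 6. Proofs

### 6.1 Preliminary Lemmas

**Proof of Lemma 4.** Under any weighting of the sample, a maximum margin vote has edge at least $\theta_{\max}$, and so does one of its trees. Hence $\alpha_t\ge\gamma_t\ge\theta_{\max}$. Since $\log\cosh\alpha\ge\frac12\alpha\tanh\alpha$,
$$\frac1n\sum_ie^{-y_iF_T(x_i)}=\prod_{t\le T}\frac1{\cosh\alpha_t}\le e^{-\theta_{\max}B_T/2}.$$
Bounding each term by the sum gives the first claim. The second follows from $B_T\ge T\theta_{\max}$. ■

**A rapidly alternating distribution.** Define a law $\rho$ on $(0,1)\times\{\pm1\}$ as follows. Draw $j\ge1$ with probability proportional to $j^{-1.1}$. Then draw $v$ uniformly from the odd multiples of $2^{-j}$ in $(0,1)$, and give it the label $(-1)^j$. The label is a function of $v$, and step functions predict it with arbitrarily small error.

Let $\ell$ be the power of two with $(\log n)^{0.2}\le n\ell<2(\log n)^{0.2}$. A *cell* is a half-open dyadic interval of length $\ell$. Every level $j>\log_2(1/\ell)$ is divided equally among the cells. Therefore, for each cell $I\subset[0,1)$ and each label $y$,
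$$n\,\rho(I\times\{y\})=\Omega\big((\log n)^{0.1}\big).\tag{2}$$

**A rule that needs the full depth.** Write $[N]=\{1,\dots,N\}$.

**Lemma 10** *For $k\ge1$ and $\delta>0$ there are $N$ and $\psi:[N]^k\to\{\pm1\}$, taking each value equally often, with the following property. Let $F(b,z)$ be a linear combination of trees of depth at most $k$, where $b\in[N]^k$ and $z$ denotes the other coordinates. Let $F_0(b)$ be the average of $F(b,\cdot)$ under any fixed distribution. Then for every $z$, at most a fraction $1/2+\delta$ of the points $b$ satisfy*
$$\psi(b)F(b,z)>0\ge\psi(b)F_0(b).$$
*For $k=1$ this holds with $N=2$ and $\delta=0$.*

**Proof.** Let $V$ be spanned by the functions on $[N]^k$ that omit at least one coordinate. A leaf that tests all $k$ coordinates of $b$ tests nothing else. Hence $g=F(\cdot,z)-F_0$ belongs to $V$, and the displayed inequalities imply $\psi(b)g(b)>0$.

We have $\dim V\le kN^{k-1}$. By Sauer's lemma there are only $e^{o(N^k)}$ sets $\{g>0\}$ with $g\in V$. By Hoeffding's inequality, for large even $N$ a uniformly random $\psi$ agrees with each corresponding sign pattern on at most a fraction $1/2+\delta/2$ of the points, with probability tending to one. It can be balanced by changing $o(N^k)$ values. For $k=1$, the space $V$ consists of the constants. ■

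An orthant in at most $k$ coordinates has indicator $(1+h)/2$ for some $h\in\mathcal H$. So every step function of $k$ coordinates, including $\psi$, lies in the span.

**Memorizing random labels.** Let $\mathcal J$ be the set of integers between $0.1\log_2n$ and $0.9\log_2n$. Put $R=|\mathcal J|$, $\kappa=10^{-4}$ and $\Lambda(s)=(1-|s|)_+$, and define
$$K(s,t)=\frac1R\sum_{j\in\mathcal J}\Lambda(2^js)\,\Lambda\!\left(\frac{nt}{\kappa2^j}\right).$$
Take at most $n$ triples $(Z_i,Z_i',y_i)$, where $Z_i,Z_i'$ are uniform on $[0,1]^2$, $y_i$ is a uniform sign, and all are independent. Set
$$\varphi(z)=\sum_iy_iK(z-Z_i),\qquad \varphi'(z)=\sum_iy_iK(z-Z_i').$$
Both functions are supported inside $(-1,2)^2$. We write $\partial$ for the mixed second derivative.

**Lemma 11** *The following hold.*

*(a) $E|\varphi(Z_i)-y_i|=O(1/\sqrt{\log n})$, and $E|\partial\varphi(z)|=O(n/\sqrt{\log n})$ uniformly in $z$.*

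*(b) Fix a map $z\mapsto\tilde z$ that moves each coordinate by at most $n^{-0.95}$. With high probability, $y_i\big(\varphi(\tilde Z_i)+\varphi'(\tilde Z_i')\big)\ge1/3$ for all $i$.*

*(c) Partition $[-1,2]^2$ into vertical strips of width $8\ell$, and also into horizontal strips of that width. With high probability, the integrals of $|\partial\varphi|$ and $|\partial\varphi'|$ over every strip are at most $1/12$.*

**Proof.** Fix $z$, and let $C_i$ count the terms of $K$ that are nonzero at $z-Z_i$. Their indices form an interval. The supports of $r$ consecutive terms intersect in area $8\kappa2^{-r}/n$, so
$$P(C_i\ge r)\le8\kappa R\,2^{-r}/n\qquad(r\ge1).\tag{3}$$
Moreover $0\le K(z-Z_i)\le C_i/R$, and $|\partial K(z-Z_i)|\le nC_i/(\kappa R)$ almost surely.

(a) By (3), $EC_i^2=O(R/n)$. The signs are independent and $K(0)=1$, so both claims follow by computing second moments.

(b) All widths in $K$ are at least $\kappa n^{-0.9}$. Thus example $i$ contributes $2-o(1)$ to its own margin. Let $W$ be the contribution of the other examples, and condition on example $i$. By (3), $E2^{0.9C_l}\le1+112\kappa R/n$ for $l\ne i$, in each of the two independent planes. Markov's inequality gives
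$$P(|W|\ge3/2)\le2e^{224\kappa R}\,2^{-1.35R}=o(1/n),$$
since $R=(0.8+o(1))\log_2n$. A union bound over $i$ completes this part.

(c) For a fixed strip, regard $\xi_i=y_i\partial K(\cdot-Z_i)$ as independent elements of $L^1$ of that strip. By (a), $E\|\sum\xi_i\|_1=O(\ell n/\sqrt{\log n})=o(1)$. Also $\|\xi_i\|_1=O(\ell n^{0.9})$, and $E\|\xi_i\|_1\le32\ell$ because $\int|\partial K|=4$.

Yurinskii's (1976) inequality states that if $\|\xi_i\|_1\le U$ and $\sum E\|\xi_i\|_1^2\le\sigma^2$, then $\|\sum\xi_i\|_1$ exceeds its mean by $t$ with probability at most $\exp(-c't^2/(\sigma^2+Ut))$, for an absolute constant $c'>0$. Here $U$ and $\sigma^2$ are both $O(n^{-0.09})$. A union bound over the $O(n)$ strips proves the claim. ■

### 6.2 Proof of Theorem 5

Fix small $p,\delta>0$ and take $\psi$ from Lemma 10. An instance has the form
$$x=(b_1+v,\ b_2,\dots,b_k,\ u),\qquad b\in[N]^k,\quad v\in(0,1).$$
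Any further coordinates are constant.

- With probability $1-p$ the example is plain. Then $b$ is uniform, $(v,u)$ is independently uniform on the unit square, and $y=\psi(b)$.
- With probability $p$ the example is hard. Then $(v,y)\sim\rho$, $u=3$, and $b$ is uniform on $\{\psi=-y\}$.

Let $g$ be a $\pm1$-valued step function predicting the labels of $\rho$. The function $\psi(b)+2g(v)\mathbf 1\{u>2\}$ lies in the span, since $k\ge2$. It errs only on hard examples on which $g$ errs. So the distribution is noise-free.

**The maximum margin.** Form $\varphi$ from the points $Z_i=(v_i,u_i)$ of the plain examples, whose labels are independent uniform signs. We have
$$\varphi(v,u)=\iint\partial\varphi(s,t)\,\mathbf 1\{v>s,\ u>t\}\,ds\,dt.$$
On the sample, this is a finite combination of quadrants with total absolute coefficient at most $\int|\partial\varphi|$. For each plain example, add $y_i-\varphi(Z_i)$ times the indicator of a small rectangle isolating $Z_i$. The result $\bar\varphi$ equals $y_i$ on the plain examples and $0$ on the hard ones.

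A quadrant in $(v,u)$ is a signed sum of at most $2N$ quadrants in $(x_1,u)$. By Lemma 11(a), $\bar\varphi$ therefore has expected weight $O(n/\sqrt{\log n})$. The function $2\bar\varphi-\psi$ equals $y$ on the entire sample. Markov's inequality now gives $\theta_{\max}\ge(\log n)^{0.4}/n$ with high probability.

**The error.** Call a cell $I$ *complete* if, for each $b$, the sample contains a hard example with that $b$ and with $v\in I$. By (2) and Markov's inequality, with high probability the incomplete cells have total length $o(1)$.

Let $f$ have minimum margin $\theta\ge(\log n)^{0.3}/n$, and fix a representation of $f$ as a convex combination. Call $I$ *quiet* if the trees having an $x_1$-threshold in $I+\mathbb Z$ have total coefficient less than $\theta/2$. At most $2L/\theta$ cells are not quiet, and their total length is $o(1)$.

Moving $v$ within a quiet cell changes $f$ by less than $\theta$. Hence for $v$ in a complete quiet cell, $\psi(b)f(b,v,3)<0$ for every $b$. Fix such a $v$ and apply Lemma 10 with $F_0(b)=f(b,v,3)$. For every $u$, the classifier $f$ is correct on at most a fraction $1/2+\delta$ of the plain points $(b,v,u)$. Consequently
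$$\operatorname{err}(f)\ge(1-p)(1-o(1))(1/2-\delta),$$
uniformly over such $f$. Choosing $p$ and $\delta$ small proves the bound. The statement about the algorithms follows from Lemma 4. ■

### 6.3 Proof of Theorem 6

Put $q=L-1\ge2$. The plain component is the labeled cube described in the theorem. The hard component has probability $\varepsilon$ and lies on the segment
$$x(t)=(t-1,\ t-4,\ t-1,\ t-4,\ t+2,\dots,t+2),\qquad0\le t\le3q.$$
Its law gives positive mass to a translate of $\rho$ in each unit interval. It also has an atom at $t=0$ with label $-1$ and an atom at $t=3q$ with label $(-1)^{q+1}$. Step functions of $x_5$ attain arbitrarily small error, so the distribution is noise-free.

Order the distinct hard sample points by $t$. A *gap* is the interval between consecutive points with different labels. It is an *up gap* if the label changes from $-1$ to $+1$, and a *down gap* otherwise. Let $A$ be the number of gaps. With high probability both endpoints are sampled. Then the first gap is an up gap, and $A\equiv q\pmod2$.

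**Step 1: an upper bound on the margin.** A tree changes sign at most $q$ times along the segment. It changes sign at most $q-1$ times if it has an $x_5$-split with threshold below $2$. Let such trees have total coefficient $\lambda$ in $f\in C(\mathcal H)$. The variation of $f$ along the segment is at least $2A\theta_0(f)$, so
$$A\,\theta_0(f)\le q-\lambda.\tag{4}$$

We will construct $F$ of weight at most $A/q$ with $yF\ge1$ on the whole sample. Then $\theta_{\max}=q/A$, and (4) forces $\lambda=0$ for every maximizer. Such a classifier is independent of $x_5$ on the cube, which proves the theorem.

**Step 2: selecting gaps.** Let $\omega$ be the power of two in $(n^{-0.95}/2,\,n^{-0.95}]$, and divide $[0,3q]$ into blocks of length $\omega$. With high probability, at least half of the cells in every block contain both labels. To see this, pass to a subsample of Poisson size with mean $n/2$. The cells are then independent, and by (2) each contains both labels with probability $1-o(1)$. Hoeffding's inequality and a union bound apply because $\omega/\ell\ge n^{0.04}$.

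Each block therefore contains at least $\omega/(2\ell)$ gaps. A *bump* is an up gap together with the next down gap. Put $m=1/(8\ell)$ and select exactly $m\omega$ bumps inside each block. Each of the $q$ *parts* $[3r-3,3r]$ then contains $M=3m$ selected bumps, which we number from left to right.

The unselected gaps still alternate, beginning with an up gap. Their number $A'=A-2Mq$ is at least $q$ and has the parity of $q$.

Any $q$ gaps that alternate in direction determine a $\pm1$-valued function on the segment, with jumps at their midpoints. A tree in $\mathcal H$ realizes this function, and each cut may use any coordinate.

**Step 3: the unselected gaps.** Arrange these gaps cyclically and take all $A'$ windows of $q$ consecutive gaps. Since $A'-q$ is even, each window alternates when read from left to right. Realize each window by a tree with all splits on $x_5$, and give it coefficient $1/q$. Each unselected gap receives total coefficient $1$.

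The $A'-q+1$ windows that do not wrap around have leftmost labels summing to $-1$. The other $q-1$ windows all have leftmost label $-1$. So this combination equals $-1$ at $t=0$, and also on the whole cube.

**Step 4: the selected gaps.** For $a,b\in[M]$, take bump $b$ in part 2 and bump $a$ in every other part. Let $h^+_{ab}$ use their up gaps in the odd parts and their down gaps in the even parts. Let $h^-_{ab}$ use the other gap of each of these bumps.

In both trees make the first cut on $x_1$, the second on $x_2$, and the rest on $x_5$. Choose the shape so that the first cut is the left child of the second. This is the case, for example, in a complete binary tree. On the cube,
$$h^+_{ab}=-1+2\cdot\mathbf 1\{x_1>s_a,\ x_2<t_b'\},\qquad h^-_{ab}=1-2\cdot\mathbf 1\{x_1>s_a',\ x_2<t_b\},$$
up to boundaries. Here $s_a<s_a'$ are the thresholds of bump $a$ in part 1, and $t_b<t_b'$ are those of bump $b$ in part 2.

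For doubly stochastic $M\times M$ matrices $\Pi^\pm$, put
$$G=\frac12\sum_{a,b}\big(\Pi^+_{ab}h^+_{ab}+\Pi^-_{ab}h^-_{ab}\big).$$
Define $G'$ in the same way, with its own matrices and with $(x_3,x_4)$ in place of $(x_1,x_2)$. Let $F$ be the sum of $G$, $G'$ and the combination from Step 3.

The total coefficient is $A'/q+2M=A/q$. Every gap receives coefficient $1$, and $F(x(0))=-1$. Thus $F=y$ on all hard sample points, whichever matrices we choose.

**Step 5: fitting the plain examples.** Put $\mu=\Pi^+-\Pi^-$. A coordinate lies between the two thresholds of at most one bump. So on the cube
$$G(x)=\sum_{a,b}\mu_{ab}\,\mathbf 1\{x_1>s_a,\ x_2<t'_b\}+e(x),\qquad0\le e(x)\le2.\tag{5}$$

Condition on the hard examples. Form $\varphi$ and $\varphi'$ from the coordinates $(x_1,x_2)$ and $(x_3,x_4)$ of the plain examples. Divide $[-1,2]^2$ into squares $Q_{ab}$ of side $1/m$, and set
$$\mu_{ab}=-12\int_{Q_{ab}}\partial\varphi.$$

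All row and column sums of $\mu$ vanish, because $\varphi$ vanishes on the boundary. By Lemma 11(c), its absolute row and column sums are at most $1$. The positive and negative parts of $\mu$ therefore have equal row and column sums, each at most $1$. Adding the same nonnegative matrix to both makes them doubly stochastic. So this $\mu$ is of the form $\Pi^+-\Pi^-$.

The sum in (5) now telescopes to $12\varphi(\tilde x_1,\tilde x_2)$, where
$$\tilde x_1=-1+\frac{\#\{a:s_a<x_1\}}m,\qquad\tilde x_2=-1+\frac{\#\{b:t_b'\le x_2\}}m.$$
Each block has exactly $m\omega$ selected bumps, so this map moves each coordinate by at most $\omega$. It depends only on the hard examples.

Choose the matrices of $G'$ from $\varphi'$ in the same way. On a plain example, $F$ differs by at most $3$ from $12\big(\varphi(\tilde Z_i)+\varphi'(\tilde Z_i')\big)$. Lemma 11(b) gives $y_iF(x_i)\ge4-3=1$. ■

For the claim made in Section 4, apply Step 3 to all $A$ gaps and add $2\cdot\mathbf 1\{\frac12<x_5<\frac32\}$. The result has weight at most $A/q+2$ and equals $y$ on the sample and almost everywhere on the cube.

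### 6.4 Proof of Theorem 7

Fix $p\in(0,1)$ and $\eta\in(0,1/4]$, and take $\delta$ and $\psi$ as in Lemma 10. An instance has $2k+3$ coordinates,
$$(b,u,s,e)\in[N]^k\times\mathbb R\times\mathbb Z^3\times\{\pm1\}^{k-1},$$
and any further coordinates are constant.

With probability $1-p$ the example is plain. Then $b$ and $u\in(0,1)$ are independent and uniform, $s=(-1,-1,-1)$, $e=(1,\dots,1)$, and $y=\psi(b)$.

With probability $p$ the example is hard. Draw a level $j\ge0$ with probability
$$(1-\eta)2^{-j-1}+\eta\,(1-2^{-1/3})\,2^{-j/3},$$
and then draw $s$ and its sign $\sigma(s)$ according to the table.

| $s$ | Probability | $\sigma(s)$ |
|---|---|---|
| $(j,j,j)$ | $1/2$ | $-1$ |
| $(j+1,0,j)$ | $1/4$ | $+1$ |
| $(0,j+1,j)$ | $1/4$ | $+1$ |

Draw $e$ uniformly, and set $y=\sigma(s)\prod_re_r$ and $u=-1$. Finally draw $b$ uniformly from $\{\psi=-y\}$.

**The distribution is noise-free.** For $j\ge0$ let $g_1(j)=g_2(j)=3^j-1$ and $g_3(j)=1-2\cdot3^j$, and let $g_r(-1)=0$. Then $\sigma(s)\sum_rg_r(s_r)\ge1$ on every hard point. Make each $g_r$ constant beyond an index $J$. The function
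$$\psi(b)+2\Big(\prod_re_r\Big)\sum_{r=1}^3g_r(s_r)$$
has weight $O(3^J)$. Its margin is at least $1$ except on levels $j\ge J$, which have mass $O(2^{-J/3})$. Since $2^{1/3}>3^{1/5}$, this proves (1).

**The maximum margin.** Add to $-\psi$, for each plain example, $2y_i$ times the indicator of a small interval isolating $u_i$. The result equals $y$ on the sample and has weight at most $2n+O(1)$. So $\theta_{\max}\ge1/(3n)$ for large $n$.

**Functions of small weight cannot distinguish the hard labels on average.** For $J\ge1$, let $\nu_J$ be the hard law with its level probabilities replaced by ones proportional to $2^{-j}$, $0\le j<J$. Let $g$ be a function of one coordinate of $s$ with $|g|\le1$, and put $\tau_j=g(j,j,0)-g(0,0,0)$. Then
$$(1-2^{-J})\,E_{\nu_J}[\sigma g]=\sum_{j<J}2^{-j-3}(\tau_{j+1}-2\tau_j)=2^{-J-2}\tau_J.$$
Hence $|E_{\nu_J}[\sigma g]|\le2^{-J}$.

Let $F_\pm(b)$ be the average of $F(b,-1,s,e)$ under the $\nu_J$-law of $(s,e)$ given $y=\pm1$. A leaf that omits a coordinate of $e$ contributes equally to $F_+$ and $F_-$. A leaf that tests all of $e$ tests at most one coordinate of $s$. Summing over leaves gives
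$$|F_+(b)-F_-(b)|\le2L\,2^{-J}\|F\|.\tag{6}$$

**Small training loss forces large error.** Take $J=\lceil2.5\log_2n\rceil$. There are $O(\log n)$ hard points of level below $J$, each of mass $\Omega(n^{-5/6})$. With high probability each has empirical frequency at least $1-\eta$ times its mass. In that case, as measures,
$$P_{\mathcal S}\ge p(1-\eta)^2(1-2^{-J})\,\nu_J.\tag{7}$$

Suppose $\|F\|\le n^2$, so that the right-hand side of (6) is $o(1)$. Write $H(F)=\frac1n\sum_i(1-y_iF(x_i))_+$. Under $\nu_J$ the vector $b$ is uniform, and the conditional mean of $yF$ given $b$ is $-\psi(b)F_+(b)+o(1)$. If $\psi(b)F_+(b)>0$, the conditional mean of $(1-yF)_+$ is therefore at least $1-o(1)$. By (7), for large $n$ such $b$ form a fraction at most $2H(F)/p$.

Lemma 10 with $F_0=F_+$ now gives
$$\operatorname{err}(F)\ge(1-p)\left(\frac12-\delta-\frac{2H(F)}p\right)\qquad\text{whenever }\|F\|\le n^2.\tag{8}$$
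If $\theta_0(f)\ge n^{-2}$, then $H(n^2f)=0$. Taking $p$ and $\delta$ small proves the error bound. Lemma 4 gives the statement about the algorithms. ■

### 6.5 Proof of Theorem 9

Use the distribution of Section 6.4 with $p=1-10^{-4}$, $\delta=1/10$ and $\eta=1/4$. With high probability, $F^\circ=-(\log100)\psi$ has empirical exponential loss at most $0.03$.

Mukherjee et al. (2013, Theorem 1) show that AdaBoost comes within $a$ of the exponential loss of any combination of weight $B$ in at most $13B^6a^{-5}$ rounds. So there is $T_0$, independent of $n$, such that the exponential loss is at most $0.05$ for all $T\ge T_0$. For these $T$ we also have $H(F_T)\le0.05$. There are three cases.

1. Suppose $B_T>n^2$. Lemma 4 gives $\theta_0(f_T)\ge n^{-2}$ for large $n$. By (8), $\operatorname{err}(f_T)\ge0.4(1-p)$.

2. Suppose $B_T\le n^2$ and $T\ge T_0$. By (8), $\operatorname{err}(f_T)\ge(1-p)/4$.

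3. Suppose $T<T_0$. A convex combination of fewer than $T_0$ sign variables has only finitely many possible sign patterns. Fixing one coefficient vector for each pattern, we obtain $c_0>0$, depending only on $T_0$, and a voting classifier $f$ with the same sign as $f_T$ everywhere and with $|f|\ge c_0$ wherever $f\ne0$.

   Choose $J_0$ with $2L2^{-J_0}<c_0$. If $f$ errs on one of the finitely many hard points of level below $J_0$, its error is at least a positive constant. Otherwise (6) with $J=J_0$ gives $\psi f_+<0$ everywhere, and Lemma 10 gives $\operatorname{err}(f)\ge0.4(1-p)$.

This proves the first assertion.

For stumps take $N=2$, $\delta=0$ and any $p\in(1/2,1)$, and choose $\eta$ so that $p(1-\eta)^2>1/2$. When $B_T>n^2$, the first case gives error at least $(1-p)/2$.

When $B_T\le n^2$, write $F_T=\lambda_T\psi(b)+G_T(u,s)$. By (6), (7) and Jensen's inequality,
$$\frac1n\sum_{i\text{ hard}}e^{-y_iG_T(x_i)}\ge p(1-\eta)^2(1-o(1))>\frac12.$$
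The coefficient $\lambda_T$ starts at zero and changes only in rounds that select $\pm\psi$. Immediately after such a round that stump has edge zero, so the hard examples carry exactly half of the exponential loss. Their loss is $e^{\lambda_T}$ times the displayed quantity, and the total loss is at most $1$. Hence $\lambda_T<0$ after each such round, and $\lambda_T\le0$ as long as $B_T\le n^2$.

For each $u$, the two equally likely plain points have unnormalized margins summing to $2\lambda_T\le0$. At least one of them is an error. Thus $\operatorname{err}(f_T)\ge(1-p)/2$ for every $T$, and $p$ may be arbitrarily close to $1/2$. ■

## 7. Conclusions

Maximizing the minimum margin over decision trees can be as bad as guessing on a fixed problem without noise, while minimizing the Emargin bound is consistent. For trees that are shallow relative to the dimension, AdaBoost can also fail at every stopping time. So the consistency theorem of Wang et al. (2011) gives a guarantee that neither AdaBoost nor minimum margin maximization provides, even on separable data.

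These are worst-case results. The hard components are discrete, and we make no claim about how often such behavior occurs in practice. For $k\ge d$ our result covers exact maximizers in dimension at least five. It does not decide whether AdaBoost, run forever with such trees, is consistent on every noise-free distribution.
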